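# Single-Policy Concentrability and Sharp Error Propagation for Softmax and Gap-Increasing Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative value iteration (CVI) combines a gap-increasing operator of strength $\alpha$ with a softmax operator of inverse temperature $\beta$. Its known $l_p$-norm performance bounds require the data to cover every sequence of policies. We prove that for $\alpha<1$ and finite $\beta$, it suffices to cover one stationary policy, the optimal policy of the entropy-regularized problem. The bound holds for the last iterate and for arbitrary errors. It is quadratic in small errors, at most linear in underestimation, and exponential in overestimation. We show that the exponential is necessary, that the remaining factors are tight up to a logarithm, and that the max operator has no comparable guarantee. For uniformly bounded errors, we determine the worst-case asymptotic loss up to absolute constants, jointly in $\alpha$, $\beta$, the discount factor and the error level. Thus softmax can be exponentially more robust than max under partial coverage, although it gains at most a constant factor against uniformly bounded errors.

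## 1 INTRODUCTION

Value-based deep reinforcement learning rests on value iteration (VI) with inexact updates. Such updates are costly: errors of size $\varepsilon$ can cause a loss of order $\varepsilon/(1-\gamma)^2$, where $\gamma$ is the discount factor (Scherrer and Lesner (2012)).

Soft value iteration (SVI; Fox et al. (2016)), advantage learning (AL; Bellemare et al. (2016)) and dynamic policy programming (DPP; Azar et al. (2012)) are more robust in practice. Kozuno et al. (2019) unified them as CVI and bounded its loss. Vieillard et al. (2020) and Kozuno et al. (2022) refined that analysis.

Two gaps remain. *(i) The $l_p$-norm bounds for CVI involve concentrability coefficients maximized over all policies.* Kozuno et al. (2019, Section 4.2) expected better coefficients when $\alpha<1$ and $\beta<\infty$, but could not prove it. *(ii) The true effect of a finite $\beta$ on the worst-case loss is unknown*, since their lower bound concerns $\beta=\infty$.

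We close both gaps. Let $\omega:=1/(1-\gamma)$, $\sigma:=(1-\alpha)/\beta$ and $\kappa:=(1-\alpha\gamma)/(1-\gamma)$.

1. (Theorem 1) Errors matter only along trajectories of the regularized optimal policy. No boundedness or locality assumption is needed.
2. (Corollary 2) For errors that never overestimate, this gives a polynomial guarantee on the ordinary, unregularized loss.
3. (Theorem 3) Theorem 1 is tight up to a logarithm. Under the same coverage, VI and AL can fail with errors that are exponentially small in $\omega$.
4. (Theorem 4) The $l_\infty$-norm bound for CVI improves term by term, for all $\alpha$, $\beta$ and iteration counts.
5. (Theorem 5) For errors bounded by $\varepsilon$, the worst-case regularized loss has order $\gamma\kappa\omega\varepsilon(1-e^{-2\omega\varepsilon/\sigma})$. The worst-case ordinary loss has order $\gamma\omega(\kappa\varepsilon+\sigma\log|\mathcal A|)$.

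## 2 REINFORCEMENT LEARNING

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite Markov decision process (MDP) with $|\mathcal A|\ge2$, $|r|\le r_{max}$ and $\gamma\in(0,1)$. Put $V_{max}:=\omega r_{max}$. We write $Q^\pi,V^\pi$ for the value functions of a policy $\pi$, and $Q^*,V^*$ for the optimal ones.

Bold letters denote operators:
$$(\boldsymbol PV)(s,a):=\sum_{s'}P(s'|s,a)V(s'),\qquad(\boldsymbol\pi Q)(s):=\sum_a\pi(a|s)Q(s,a),$$
$$(\boldsymbol m_\beta Q)(s):=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_ae^{\beta Q(s,a)}\Big),\qquad \boldsymbol T_\beta Q:=r+\gamma\boldsymbol P\boldsymbol m_\beta Q .$$
Here $\boldsymbol m_\infty$ is the maximum over actions. Each $\boldsymbol m_\beta$ is nonexpansive in $\|\cdot\|_\infty$. Scalar functions, minima and inequalities are applied pointwise, and $\mathrm{KL}(\pi\|\pi')$ is a function of the state.

### 2.1 Regularized Dynamic Programming

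For a temperature $\sigma\ge0$, define
$$V^\pi_\sigma:=\sum_{t\ge0}(\gamma\boldsymbol\pi\boldsymbol P)^t\big(\boldsymbol\pi r-\sigma\,\mathrm{KL}(\pi\|\text{uniform})\big),\qquad Q^\pi_\sigma:=r+\gamma\boldsymbol PV^\pi_\sigma .$$
The function $Q_\sigma:=\max_\pi Q^\pi_\sigma$ is the fixed point of $\boldsymbol T_{1/\sigma}$ (Geist et al. (2019)). Both $Q_\sigma$ and $V_\sigma:=\boldsymbol m_{1/\sigma}Q_\sigma$ are bounded by $V_{max}$. For $\sigma>0$, the maximizing policy is
$$\mu:=|\mathcal A|^{-1}e^{(Q_\sigma-V_\sigma)/\sigma}.$$

We call $Q_\sigma-Q^\pi_\sigma$ the *regularized loss* and $Q^*-Q^\pi$ the *ordinary loss*. As $\sigma$ grows, both $Q^\pi_\sigma$ and $Q_\sigma$ decrease at a rate between $0$ and $\gamma\omega\log|\mathcal A|$. So the regularized loss is $\gamma\omega\log|\mathcal A|$-Lipschitz in $\sigma$, and in particular
$$\big|(Q^*-Q^\pi)-(Q_\sigma-Q^\pi_\sigma)\big|\le B(\sigma):=\gamma\omega\sigma\log|\mathcal A|.\tag{1}$$
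For $\sigma>0$, subtracting Bellman equations gives a standard identity for $L:=V_\sigma-V^\pi_\sigma$ (Mei et al. (2020)):
$$L=\sigma\,\mathrm{KL}(\pi\|\mu)+\gamma\boldsymbol\pi\boldsymbol PL,\qquad Q_\sigma-Q^\pi_\sigma=\gamma\boldsymbol PL.\tag{2}$$

### 2.2 Approximate Dynamic Programming

Losses are measured under a distribution $\rho$ on $\mathcal S\times\mathcal A$, and errors under a data distribution $\nu$. For $p\in[1,\infty)$, let $\|f\|_{\rho,p}:=(\mathbb E_\rho|f|^p)^{1/p}$. With $\boldsymbol P_\pi:=\boldsymbol P\boldsymbol\pi$, the concentrability coefficient of a sequence of policies is
$$c(\pi_1,\dots,\pi_n):=\|\rho\boldsymbol P_{\pi_1}\cdots\boldsymbol P_{\pi_n}/\nu\|_{\nu,2}.$$
It is infinite if the density does not exist. We will need only
$$C_\sigma:=\sup_{n\ge1}\|\rho\boldsymbol P_\mu^n/\nu\|_{\nu,2}^{1/p}.$$

## 3 CONSERVATIVE VI

Let $\alpha\in[0,1]$ and $\beta\in(0,\infty]$. Starting from $\Psi_0=0$, CVI with error functions $\varepsilon_k$ computes
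$$\Psi_{k+1}=\boldsymbol T_\beta\Psi_k+\alpha(\Psi_k-\boldsymbol m_\beta\Psi_k)+\varepsilon_k,\qquad\pi_k\propto e^{\beta\Psi_k}.$$
For $\beta=\infty$, the policy $\pi_k$ is greedy. SVI, AL and DPP are the cases $\alpha=0$, $\beta=\infty$ and $\alpha=1$. From now on,
$$\eta:=1-\alpha,\qquad\sigma:=\eta/\beta,\qquad\kappa=1+\eta\gamma\omega\in[1,\omega].$$

### 3.1 Known Performance Bounds

Let $A_k:=\sum_{l=0}^{k-1}\alpha^l$ and $E_k:=\sum_{l=0}^k\alpha^l\varepsilon_{k-l}$, with $E_{-1}:=0$. Define
$$\Gamma_K:=\sum_{k=0}^K\frac{\gamma^k\alpha^{K-k}}{A_{K+1}},\qquad\sigma_K:=\frac1{\beta A_{K+1}},\qquad\mathcal E_K:=\sum_{k=0}^{K-1}\gamma^{K-1-k}\frac{\|E_k\|_\infty}{A_{K+1}}.$$
Theorem 1 of Kozuno et al. (2019) gives
$$\|Q^*-Q^{\pi_K}\|_\infty\le2\gamma V_{max}\Gamma_K+\omega(1-\gamma^K)B(\sigma_K)+2\gamma\omega\mathcal E_K.\tag{3}$$
Its $l_p$-norm form replaces $\|E_k\|_\infty$ by $\|E_k\|_{\nu,2p}$ times a combination of concentrability coefficients, and takes a supremum over all policy sequences.

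### 3.2 Connection to Soft Value Iteration

We use a known reparametrization (Kozuno et al. (2019); Vieillard et al. (2020)). Let $S_{-1}=S_0=0$ and
$$S_{k+1}:=A_{k+1}r+\gamma\boldsymbol P\boldsymbol m_\beta S_k+E_k.\tag{4}$$
Then $\Psi_k=S_k-\alpha\boldsymbol m_\beta S_{k-1}$. Indeed, this holds at $k=0$, and if it holds at $k$, then
$$\Psi_{k+1}=r+\gamma\boldsymbol P(\boldsymbol m_\beta S_k-\alpha\boldsymbol m_\beta S_{k-1})+\alpha(S_k-\boldsymbol m_\beta S_k)+\varepsilon_k=S_{k+1}-\alpha\boldsymbol m_\beta S_k .$$
Hence $\pi_k\propto e^{\beta S_k}$. For $\alpha<1$, put $h_k:=\eta S_k$ and $\bar\varepsilon_k:=\eta E_k$. Then
$$h_{k+1}=\boldsymbol T_{1/\sigma}h_k+\bar\varepsilon_k-\alpha^{k+1}r,\qquad\pi_k\propto e^{h_k/\sigma}.\tag{5}$$

## 4 THEORETICAL ANALYSIS

This section states and discusses the results. The proofs are in the Appendix.

### 4.1 A Finite β Reduces Coverage to a Single Policy

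We measure errors with
$$\phi(y):=e^y-1-y .$$
For a sequence $f=(f_k)_{k\ge0}$ of functions on $\mathcal S\times\mathcal A$, define
$$F_K(f):=(1-\gamma)\sum_{j=0}^{K-1}\gamma^j\boldsymbol P_\mu^{j+1}\phi\Big(\frac{\omega f_{K-1-j}}\sigma\Big),\qquad\zeta_p(f):=\sup_{n\ge1,\,k\ge0}\Big\|\boldsymbol P_\mu^n\phi\Big(\frac{\omega f_k}\sigma\Big)\Big\|_{\rho,p}.$$
Neither quantity involves any policy other than $\mu$. Also let
$$M:=8V_{max}+2\sigma+4\sigma\omega\log|\mathcal A|,\qquad\tau_K:=\gamma^KV_{max}+r_{max}\sum_{k=1}^K\alpha^k\gamma^{K-k}.$$

**Theorem 1.** *Let $\alpha<1$ and $\beta<\infty$. For every error sequence and every $K\ge1$,*
$$Q_\sigma-Q_\sigma^{\pi_K}\le\gamma M\Big(F_K(\bar\varepsilon)+\sum_{t\ge1}\gamma^t\boldsymbol P_\mu^t\min\{F_K(\bar\varepsilon),\,\eta F_K(\varepsilon)\}+\frac{2\omega\tau_K}\sigma\Big).\tag{6}$$
*Consequently, for $p\in[1,\infty)$,*
$$\|Q_\sigma-Q_\sigma^{\pi_K}\|_{\rho,p}\le\gamma M\Big(\min\{\omega\zeta_p(\bar\varepsilon),\,\kappa\zeta_p(\varepsilon)\}+\frac{2\omega\tau_K}\sigma\Big),\tag{7}$$
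*where $\zeta_p(f)\le C_\sigma\sup_k\|\phi(\omega f_k/\sigma)\|_{\nu,2p}$ whenever $C_\sigma<\infty$. Adding $B(\sigma)$ to either right-hand side bounds the ordinary loss.*

The transient $\tau_K$ decays geometrically. The first entry of the minimum retains the noise averaging of (3). The second shows that gap increasing also helps when errors do not cancel: it replaces $\omega$ by $\kappa$, which is at most $2$ once $\alpha\ge\gamma$.

Theorem 1 can also be expressed in the error norm used by Kozuno et al. (2019).

**Corollary 2.** *In the setting of Theorem 1, suppose that $C_\sigma\le C$, that $\varepsilon_k\le b$ pointwise for some $b\ge0$, and that $\|\varepsilon_k\|_{\nu,2p}\le\delta$ for all $k$. Then*
$$\limsup_{K\to\infty}\|Q^*-Q^{\pi_K}\|_{\rho,p}\le B(\sigma)+\gamma M\kappa Ce^{\omega b/\sigma}\,\frac{\omega\delta}\sigma .$$
*If $\|\varepsilon_k\|_{\nu,4p}\le\delta$, the last fraction may be replaced by $\frac12(\omega\delta/\sigma)^2$. If $b=0$ and $\sigma^2=C\kappa V_{max}\delta/\log|\mathcal A|$, then*
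$$\limsup_{K\to\infty}\|Q^*-Q^{\pi_K}\|_{\rho,p}\le16\gamma\omega\sqrt{C\kappa V_{max}\,\delta\log|\mathcal A|}.\tag{8}$$

When all policies are well covered, the earlier $l_p$-norm bound can be smaller than (7), because (7) contains $M$ and an exponential. The next theorem shows that neither can be avoided in (7), and that the softmax is essential.

**Theorem 3.** *Let $\alpha<1$, $p=1$ and $|\mathcal A|=2$.*

*(a) Fix $\gamma$ and $\beta<\infty$. Inequality (7) becomes false if $\phi$ is replaced by any $\tilde\phi\ge0$ with $\tilde\phi(0)=0$ and $\tilde\phi(y)=o(e^y)$ as $y\to\infty$.*

*(b) Let $\gamma\ge\frac12$, $0<\sigma\le\frac12$ and $\lambda:=\log(\omega^2/(\eta\sigma))\le1/\sigma$. There are instances with $r_{max}=1$, nonpositive errors and arbitrarily small $\zeta_1(\varepsilon)>0$ such that*
$$\limsup_{K\to\infty}\|Q_\sigma-Q^{\pi_K}_\sigma\|_{\rho,1}\ge\frac{\gamma M\kappa\zeta_1(\varepsilon)}{12000\,\lambda}.$$

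*(c) For every $n\ge1$, there are an MDP with $r_{max}=1$ and distributions $\rho,\nu$ such that $C_\sigma\le3$ at every positive temperature, and an optimal policy has all its coefficients at most $3$. Yet some nonpositive errors with $\|\varepsilon_k\|_{\nu,2}\le2^{1-n/2}/\eta$ make CVI with $\beta=\infty$ satisfy*
$$\limsup_{K\to\infty}\|Q^*-Q^{\pi_K}\|_{\rho,1}\ge\gamma^nV_{max}.$$

To compare the two operators, fix $\alpha$, and take $\gamma\ge\frac12$ and $n=\lfloor\omega\rfloor$ in (c). The max operator then loses at least $V_{max}/4$. By (8), a suitable finite $\beta$ loses $O(\omega^22^{-\omega/4})$ on every instance with the same bounds on rewards, coverage and errors.

### 4.2 α and β Control Separate Factors of the Worst-Case Loss

We now turn to the $l_\infty$-norm. Define
$$\mathcal D_K:=\frac{\|E_{K-1}\|_\infty+\sum_{k=0}^{K-1}\gamma^{K-k}\|E_k-E_{k-1}\|_\infty}{A_{K+1}},\qquad\theta_K:=1-e^{-2(V_{max}\Gamma_K+\mathcal E_K)/\sigma_K}.$$
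At zero temperature, a factor of the form $1-e^{-y/0}$ is read as $1$.

**Theorem 4.** *For all $\alpha\in[0,1]$, $\beta\in(0,\infty]$ and $K\ge1$,*
$$\|Q^*-Q^{\pi_K}\|_\infty\le B(\sigma_K)+\gamma\theta_K\big(2V_{max}\Gamma_K+\mathcal E_K+\omega\mathcal D_K\big).\tag{9}$$
*If $\|\varepsilon_k\|_\infty\le\varepsilon$ for all $k$, then*
$$\limsup_{K\to\infty}\|Q_\sigma-Q_\sigma^{\pi_K}\|_\infty\le U:=2\gamma\kappa\omega\varepsilon\big(1-e^{-2\omega\varepsilon/\sigma}\big).\tag{10}$$

**Remark 1.** The triangle inequality gives $\mathcal D_K\le(1+\gamma)\mathcal E_K$, so $\mathcal E_K+\omega\mathcal D_K\le2\omega\mathcal E_K$. Hence the bias, transient and error terms of (9) are each at most their counterparts in (3).

**Remark 2.** For $\alpha<1$ and $\beta<\infty$, Theorem 4 of Kozuno et al. (2019) bounds the asymptotic ordinary loss by
$$B(\sigma)+2\gamma\omega\varepsilon+\gamma^2\omega^2V_{max}\sqrt{8\beta\omega\varepsilon}.$$
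Since $1-e^{-y}\le\sqrt y$, inequalities (1) and (10) imply the same bound with $V_{max}$ replaced by $\varepsilon\sqrt{1-\alpha}$.

The order of (10) cannot be improved. Fix $\alpha,\beta,\gamma,\mathcal A$ and $\varepsilon>0$. Let $W_{reg}$ and $W$ be the suprema of $\limsup_K\|Q_\sigma-Q_\sigma^{\pi_K}\|_\infty$ and $\limsup_K\|Q^*-Q^{\pi_K}\|_\infty$. Both suprema range over all finite MDPs, with any $r_{max}$, and all errors with $\|\varepsilon_k\|_\infty\le\varepsilon$.

**Theorem 5.** *For all $\alpha<1$ and $\beta<\infty$,*
$$\frac U{40}\le W_{reg}\le U,\qquad\frac{2\gamma\kappa\omega\varepsilon+B(\sigma)}{166}\le W\le2\gamma\kappa\omega\varepsilon+B(\sigma).$$

At a given temperature, the two operators contribute separate factors to $W_{reg}$. Gap increasing contributes $\kappa$. The softmax contributes $1-e^{-2\omega\varepsilon/\sigma}$, which makes the loss quadratic in $\varepsilon$ once $\omega\varepsilon\le\sigma$.

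For the ordinary loss, the bias $B(\sigma)$ cancels the latter gain. AL already achieves $2\gamma\kappa\omega\varepsilon$ by (10), and no finite $\beta$ improves on this by more than an absolute constant. This contrasts with the exponential advantage under partial coverage.

## 5 RELATED RESEARCH

Vieillard et al. (2020) proved a bound linear in $\omega$ for $\alpha=1$. For $\alpha<1$, their bound on the regularized loss is asymptotically $2\omega^2\varepsilon$, and its pointwise form involves the learned policies. For $\beta=\infty$, Lemma 9 of Kozuno et al. (2022) already implies the order $\kappa\omega\varepsilon$, and we borrow its use of differences of consecutive iterates. The main contributions of Theorems 4 and 5 are the temperature factor and the matching lower bounds at finite $\beta$.

Liu (2026a) obtained sharp linear and quadratic regimes for the plug-in estimator with a generative model. That work saves a horizon factor through a martingale identity along the learned policy. It concerns the exact solution of one perturbed MDP, whereas $\kappa$ arises from errors that change between iterations.

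Partial coverage in regularized MDPs has been studied for particular estimators. Uehara et al. (2023) use a minimax objective. Hao et al. (2026) treat tabular finite-horizon Q-learning, either with pessimism or with a factor exponential in the squared horizon over the temperature. Liu (2026b) gives a one-decision instance on which the plug-in estimator fails under single-policy coverage, a phenomenon related to Theorem 3(a). Van der Laan and Kallus (2026) show that the soft Bellman operator contracts locally in the occupancy norm of $\mu$, and reach that neighborhood by annealing. Theorem 1 is global at a fixed temperature and applies to any source of errors.

Exponentiating soft values goes back to Todorov (2006). The function $\phi$ is the LINEX loss, which Garg et al. (2023) use as a training objective. Lemma B below is in the spirit of horizon-free bounds for behavior cloning (Foster et al. (2024)). Our lower bounds stagger errors in time, as in Scherrer and Lesner (2012).

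## 6 CONCLUSION

For $\alpha<1$ and finite $\beta$, CVI needs coverage of a single policy. This confirms the benefit that Kozuno et al. (2019) anticipated and identifies its price, an exponential sensitivity to overestimation. For uniformly bounded errors, we determined the worst-case loss up to absolute constants. The exact constants, and the logarithm in Theorem 3(b), remain open.

## References

Azar, M. G., Gómez, V., and Kappen, H. J. (2012). Dynamic policy programming. *JMLR*, 13.

Bellemare, M. G., Ostrovski, G., Guez, A., Thomas, P. S., and Munos, R. (2016). Increasing the action gap: New operators for reinforcement learning. *AAAI*.

Foster, D. J., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.

Fox, R., Pakman, A., and Tishby, N. (2016). Taming the noise in reinforcement learning via soft updates. *UAI*.

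Garg, D., Hejna, J., Geist, M., and Ermon, S. (2023). Extreme Q-learning: MaxEnt RL without entropy. *ICLR*.

Geist, M., Scherrer, B., and Pietquin, O. (2019). A theory of regularized Markov decision processes. *ICML*.

Hao, Y., Jiang, G., and Qiu, S. (2026). Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.

Kozuno, T., Uchibe, E., and Doya, K. (2019). Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. *AISTATS*.

Kozuno, T., Yang, W., Vieillard, N., et al. (2022). KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211.

Liu, A. (2026a). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

Liu, A. (2026b). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.

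Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*.

Todorov, E. (2006). Linearly-solvable Markov decision problems. *NIPS*.

Uehara, M., Kallus, N., Lee, J. D., and Sun, W. (2023). Offline minimax soft-Q-learning under realizability and partial coverage. *NeurIPS*.

van der Laan, L. and Kallus, N. (2026). Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.

Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.

## APPENDIX

We repeatedly use the following consequence of the definition of $\mu$. Let $\sigma>0$, $\pi\propto e^{h/\sigma}$, $x:=(h-Q_\sigma)/\sigma$ and $v:=\log\boldsymbol\mu e^x$. Then
$$\boldsymbol m_{1/\sigma}h=V_\sigma+\sigma v,\qquad\pi/\mu=e^{x-v},\qquad\mathrm{KL}(\mu\|\pi)=v-\boldsymbol\mu x.\tag{11}$$

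### A Proofs of Theorem 1 and Corollary 2

The proof passes through the divergence accumulated along trajectories of $\mu$:
$$G(\pi):=\sum_{t\ge0}(\gamma\boldsymbol\mu\boldsymbol P)^t\,\mathrm{KL}(\mu\|\pi).$$
Lemma A will bound $G(\pi_K)$ by the errors, and Lemma B bounds the loss by $G(\pi_K)$.

For a sequence $f=(f_k)$, set $x_0=0$ and $v_0=\ell_0=0$, and define
$$x_{k+1}:=f_k/\sigma+\gamma\boldsymbol Pv_k,\qquad v_{k+1}:=\log\boldsymbol\mu e^{x_{k+1}},\qquad\ell_{k+1}:=\boldsymbol\mu(f_k/\sigma+\gamma\boldsymbol P\ell_k).$$
By (11), $Q_\sigma+\sigma x_k$ is SVI at temperature $\sigma$, started at $Q_\sigma$ and run with errors $f$. The sequence $\ell_k$ is the linearization of $v_k$. Put
$$J_k(f):=v_k-\ell_k,\qquad g_k(f):=v_k-\boldsymbol\mu x_k\ge0 .$$

**Lemma A.**

*(i) $J_{k+1}=g_{k+1}+\gamma\boldsymbol\mu\boldsymbol PJ_k$. In particular, $J_k\ge0$.*

*(ii) Every coordinate of $J_K(f)$ is convex in $f$.*

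*(iii) $\boldsymbol PJ_K(f)\le F_K(f)$.*

*Proof.* Part (i) follows from $\boldsymbol\mu x_{k+1}-\ell_{k+1}=\gamma\boldsymbol\mu\boldsymbol PJ_k$ and $J_0=0$.

For (ii), the map $x\mapsto\log\boldsymbol\mu e^x$ is convex and nondecreasing. So $v_k$ is convex in $f$ by induction, while $\ell_k$ is linear.

For (iii), the equality $\boldsymbol\mu e^{x_k}=e^{v_k}$ gives the exact identity
$$\boldsymbol\mu\phi(x_k)=\phi(v_k)+g_k .$$
Since $x_{k+1}=(1-\gamma)(\omega f_k/\sigma)+\gamma\boldsymbol Pv_k$, Jensen's inequality gives
$$\phi(x_{k+1})\le(1-\gamma)\phi(\omega f_k/\sigma)+\gamma\boldsymbol P\phi(v_k).$$
Combining these with (i), the function $Z_k:=\phi(v_k)+J_k$ satisfies
$$Z_{k+1}\le(1-\gamma)\boldsymbol\mu\phi(\omega f_k/\sigma)+\gamma\boldsymbol\mu\boldsymbol PZ_k,\qquad Z_0=0 .$$
Unroll this recursion, use $J_K\le Z_K$, and apply $\boldsymbol P$. ∎

**Lemma B.** *Let $\pi$ be strictly positive. Put $L:=V_\sigma-V^\pi_\sigma$, $\Lambda:=\|L\|_\infty$ and $D:=\sigma\max\log(\pi/\mu)$. Then*
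$$L\le\big(\sqrt\Lambda+\sqrt{\sigma+D}\big)^2G(\pi)\le M\,G(\pi).$$

*Proof.* We first compare the two directions of the KL divergence. We have $te^t\le(1+t)(e^t-1)$ for $t\ge0$, and $|t|e^t\le1-e^t$ for $t\le0$. Integrating between $0$ and $y$ gives
$$ye^y-e^y+1\le(1+\max\{y,0\})\,\phi(y).$$
Substitute $y=\log(\pi/\mu)$ and apply $\boldsymbol\mu$. Since $D\ge0$, we obtain
$$\sigma\,\mathrm{KL}(\pi\|\mu)\le(\sigma+D)\,\mathrm{KL}(\mu\|\pi).\tag{12}$$

Next we change the measure from $\pi$ to $\mu$. Fix $N>\Lambda$ and let $\chi(y):=-\log(1-y/N)$. On $[0,\Lambda]$, this function is convex and satisfies $\chi(0)=0$, $\chi(y)\ge y/N$ and $0\le\chi'\le1/(N-\Lambda)$. Let $u:=\gamma\boldsymbol PL\in[0,\Lambda]$. By (2) and (12),
$$\chi(L)\le\chi(\boldsymbol\pi u)+\frac{\sigma+D}{N-\Lambda}\mathrm{KL}(\mu\|\pi).$$
Two applications of Jensen's inequality give
$$\chi(\boldsymbol\pi u)=-\log\boldsymbol\mu\Big[\frac\pi\mu\Big(1-\frac uN\Big)\Big]\le\mathrm{KL}(\mu\|\pi)+\boldsymbol\mu\chi(u)\le\mathrm{KL}(\mu\|\pi)+\gamma\boldsymbol\mu\boldsymbol P\chi(L).$$
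Iterating the resulting inequality for $\chi(L)$ yields
$$L\le N\chi(L)\le N\Big(1+\frac{\sigma+D}{N-\Lambda}\Big)G(\pi).$$
The infimum of this coefficient over $N>\Lambda$ is $(\sqrt\Lambda+\sqrt{\sigma+D})^2\le2(\Lambda+\sigma+D)$. Finally, $\Lambda\le2V_{max}+\sigma\omega\log|\mathcal A|$ and $D\le\sigma\max\log(1/\mu)\le2V_{max}+\sigma\log|\mathcal A|$. ∎

**Proof of Theorem 1.** Unless another argument is shown, $x_k$, $g_k$ and $J_k$ refer to $f=\bar\varepsilon$.

*Step 1: remove the initialization.* By (5) and contraction, $\|h_K-Q_\sigma-\sigma x_K\|_\infty\le\tau_K$. The map $x\mapsto\log\boldsymbol\mu e^x-\boldsymbol\mu x$ is $2$-Lipschitz in $\|\cdot\|_\infty$. So (11) gives
$$\mathrm{KL}(\mu\|\pi_K)\le g_K+2\tau_K/\sigma .$$

*Step 2: telescope.* Lemma A(i) gives $g_K=J_K-\gamma\boldsymbol\mu\boldsymbol PJ_{K-1}$. Therefore
$$G(\pi_K)\le J_K+\sum_{t\ge1}(\gamma\boldsymbol\mu\boldsymbol P)^t(J_K-J_{K-1})+\frac{2\omega\tau_K}\sigma.\tag{13}$$

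*Step 3: use convexity.* Let $\bar\varepsilon^-:=(0,\bar\varepsilon_0,\bar\varepsilon_1,\dots)$. A first step with zero error leaves $v$ and $\ell$ at zero, so $J_K(\bar\varepsilon^-)=J_{K-1}$. Moreover, $\bar\varepsilon=\alpha\bar\varepsilon^-+\eta\varepsilon$. Lemma A(ii) thus gives $J_K\le\alpha J_{K-1}+\eta J_K(\varepsilon)$. As $J_{K-1}\ge0$,
$$J_K-J_{K-1}\le\min\{J_K,\ \eta J_K(\varepsilon)\}.$$
Insert this into (13), apply $\boldsymbol P$, and use $\boldsymbol P(\boldsymbol\mu\boldsymbol P)^t=\boldsymbol P_\mu^t\boldsymbol P$ and Lemma A(iii). This bounds $\boldsymbol PG(\pi_K)$ by the bracket in (6). Lemma B and (2) then prove (6).

*Step 4: take norms.* By Minkowski's inequality, $\|\boldsymbol P_\mu^tF_K(f)\|_{\rho,p}\le\zeta_p(f)$ for all $t\ge0$. Convexity and $\phi(0)=0$ give
$$\phi(\omega\bar\varepsilon_k/\sigma)\le\sum_{l=0}^k\eta\alpha^l\phi(\omega\varepsilon_{k-l}/\sigma),$$
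so $\zeta_p(\bar\varepsilon)\le\zeta_p(\varepsilon)$. Since $1+\gamma\omega=\omega$ and $1+\eta\gamma\omega=\kappa$, inequality (7) follows. For $g\ge0$, the Jensen and Cauchy–Schwarz inequalities give
$$\|\boldsymbol P_\mu^ng\|_{\rho,p}^p\le\rho\boldsymbol P_\mu^ng^p\le C_\sigma^p\|g\|_{\nu,2p}^p ,$$
which is the stated bound on $\zeta_p$. The claim about the ordinary loss follows from (1). ∎

**Proof of Corollary 2.** The first two claims follow from (7), $\tau_K\to0$, and
$$\phi(y)\le e^{\max\{y,0\}}\min\{|y|,\,y^2/2\}.$$
For (8), put $X:=\omega\sigma\log|\mathcal A|$, so that the claimed bound is $16\gamma X$. The first claim gives $\gamma X(1+M/V_{max})$. If $X\le V_{max}$, then $M\le(12+2/\log2)V_{max}\le15V_{max}$. If $X>V_{max}$, the trivial bound $2\gamma V_{max}$ suffices. ∎

### B Proof of Theorem 4

**Lemma C.** *Let $\sigma\ge0$ be any temperature, and let $\pi\propto e^{h/\sigma}$ (greedy if $\sigma=0$). If $\|h-Q_\sigma\|_\infty\le R$ and $\|h-\boldsymbol T_{1/\sigma}h\|_\infty\le u$, then*
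$$\|Q_\sigma-Q_\sigma^\pi\|_\infty\le\gamma\theta(R+\omega u),\qquad\theta:=1-e^{-2R/\sigma}.$$

*Proof.* Put $\Delta:=h-Q_\sigma$ and $w:=\boldsymbol m_{1/\sigma}h-V_\sigma$. Both take values in $[-R,R]$, and $\Delta-\gamma\boldsymbol Pw=h-\boldsymbol T_{1/\sigma}h$.

Let $\psi(y):=\sigma\phi(-(y+R)/\sigma)$, or $\psi(y):=y+R$ if $\sigma=0$. This function is convex with $\psi(-R)=0$. On $[-R,R]$ it satisfies $\psi\ge0$ and $0\le\psi'\le\theta$.

For $\sigma>0$, (11) gives $\boldsymbol\pi e^{-\Delta/\sigma}=e^{-w/\sigma}$. Hence
$$\sigma\,\mathrm{KL}(\pi\|\mu)=\boldsymbol\pi\Delta-w=\boldsymbol\pi\psi(\Delta)-\psi(w).$$
For $\sigma=0$, both this display and (2) hold with $V^*-\boldsymbol\pi Q^*$ in place of $\sigma\,\mathrm{KL}(\pi\|\mu)$. In either case, $Y:=L+\psi(w)$ satisfies
$$Y=\boldsymbol\pi\big[\psi(\Delta)-\gamma\boldsymbol P\psi(w)\big]+\gamma\boldsymbol\pi\boldsymbol PY .$$
By Jensen's inequality and then the tangent inequality at $\Delta$,
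$$\gamma\boldsymbol P\psi(w)\ge\psi\big(\gamma\boldsymbol Pw-(1-\gamma)R\big)\ge\psi(\Delta)-\theta\big(u+(1-\gamma)R\big).$$
Thus $0\le L\le Y\le\theta(R+\omega u)$. Applying $\gamma\boldsymbol P$ finishes the proof. ∎

**Proof of Theorem 4.** We apply Lemma C at temperature $\sigma_K$ to $h:=S_K/A_{K+1}$, whose Boltzmann policy is $\pi_K$. By (4),
$$A_{K+1}(\boldsymbol T_{1/\sigma_K}h-h)=\alpha^Kr-E_{K-1}+\gamma\boldsymbol P(\boldsymbol m_\beta S_K-\boldsymbol m_\beta S_{K-1}),$$
$$\|S_{k+1}-S_k\|_\infty\le\alpha^kr_{max}+\|E_k-E_{k-1}\|_\infty+\gamma\|S_k-S_{k-1}\|_\infty .$$
Unrolling the second line shows that we may take $u=r_{max}\Gamma_K+\mathcal D_K$.

In particular, the error-free version of $h$ has residual at most $r_{max}\Gamma_K$, so it lies within $V_{max}\Gamma_K$ of $Q_{\sigma_K}$. By (4), the errors move $h$ by at most $\mathcal E_K$. We may therefore take $R=V_{max}\Gamma_K+\mathcal E_K$. Lemma C gives
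$$\|Q_{\sigma_K}-Q_{\sigma_K}^{\pi_K}\|_\infty\le\gamma\theta_K(2V_{max}\Gamma_K+\mathcal E_K+\omega\mathcal D_K),\tag{14}$$
and (1) gives (9).

Now let $\|\varepsilon_k\|_\infty\le\varepsilon$. Then $\|E_k\|_\infty\le A_{k+1}\varepsilon$ and $\|E_k-E_{k-1}\|_\infty=\|\varepsilon_k-\eta E_{k-1}\|_\infty\le2\varepsilon$. Hence
$$\mathcal E_K\le\omega\varepsilon,\qquad\mathcal D_K\le\varepsilon+2\gamma\omega\varepsilon/A_{K+1}.$$
As $K\to\infty$, we have $\Gamma_K\to0$, $1/A_{K+1}\to\eta$ and $\sigma_K\to\sigma$. The regularized loss is Lipschitz in the temperature, uniformly over policies, so (14) implies (10). ∎

### C Proofs of the Lower Bounds

We use two devices throughout.

**Prescribing $\mu$.** Let $\sigma>0$, and let $\mu$ be any strictly positive policy. The rewards $r=\sigma\log(|\mathcal A|\mu)$ give $V_\sigma=0$ and $Q_\sigma=r$. So $\mu$ is the regularized optimal policy for these rewards.

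**Replaying an error pattern.** Let $\alpha<1$, and let $(\varepsilon^{(j)})_{j\ge0}$ be bounded. The index $j$ counts iterations backward from a target time. Put $K_i:=i^2$ and
$$\varepsilon_{K_i-1-j}:=\varepsilon^{(j)}\quad(0\le j<K_i-K_{i-1}),\qquad\bar\varepsilon^{(j)}:=\eta\sum_{l\ge0}\alpha^l\varepsilon^{(j+l)}.$$
By contraction, the system $h^{(j)}=\boldsymbol T_{1/\sigma}h^{(j+1)}+\bar\varepsilon^{(j)}$ has a unique bounded solution. For each fixed $j$, we have $\bar\varepsilon_{K_i-1-j}\to\bar\varepsilon^{(j)}$. By (5), the bounded numbers $d_j:=\limsup_i\|h_{K_i-j}-h^{(j)}\|_\infty$ satisfy $d_j\le\gamma d_{j+1}$, so they vanish.

Thus $h_{K_i}\to h^{(0)}$. For $\sigma>0$, the limit superior of the loss is therefore at least the loss of $\pi\propto\mu e^{\Delta^{(0)}/\sigma}$, where $\Delta^{(j)}:=h^{(j)}-Q_\sigma$ solves
$$\Delta^{(j)}=\bar\varepsilon^{(j)}+\gamma\sigma\boldsymbol P\log\boldsymbol\mu e^{\Delta^{(j+1)}/\sigma}.\tag{15}$$

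Below, $m:=\lfloor1/\eta\rfloor$. Then $\eta m\le1$ and $\alpha^m\le(m/(m+1))^m\le\frac12$. Unspecified rewards and errors are zero. States named $x$ and $z$ are absorbing under every action.

#### C.1 Proof of Theorem 3

**(a)** Let $\rho$ be supported on a state $o$ that leads to a state $d$. At $d$, action $0$ leads to $z$, and action $1$ leads to $x$ with reward $-\sigma y$, where $y>0$. Then $\mu(1|d)=1/(1+e^y)$.

At every iteration, put the error $\sigma y/\omega$ on $(d,1)$ and on both actions at $x$. By (15), $\Delta^{(0)}=\sigma y$ on these pairs and is zero at $(d,0)$. So $\pi$ is uniform at $d$. By (2), the regularized loss at $o$ is $\gamma\sigma\log\cosh(y/2)$, which grows linearly in $y$.

With $\tilde\phi$ in place of $\phi$, we have $\zeta_1(\varepsilon)\le e^{-y}\tilde\phi(y)=o(1)$, while $M=O(y)$. After letting $K\to\infty$, the right-hand side of (7) would be $o(y)$. This is a contradiction for large $y$.

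**(b)** The assumptions give $\lambda\ge\log8>2$. Let $n:=\lceil\omega\rceil$, and take the following transitions.

- State $o$ moves to $d$ with probability $1-\gamma$ and otherwise stays.
- At $d$, action $1$ leads to $x$.
- At $d$, action $0$ enters a chain $c_1\to\dots\to c_n\to z$.

Prescribe $\mu(1|d)=e^{-\lambda}$ and $\mu(1|x)=\frac12e^{-1/\sigma}$, with $\mu$ uniform elsewhere. Then $r(x,1)=-1$, $r(x,0)\le\frac12$, $r_{max}=1$ and $M\le10\omega$. Let $\rho$ be supported on $o$, and replay
$$\varepsilon^{(j)}(c_i,\cdot)=-8\sigma\lambda/\omega\quad(i\le j<i+m),\qquad\varepsilon^{(0)}(x,0)=-2/\eta .$$

We first bound the loss. Since $\bar\varepsilon^{(i)}(c_i,\cdot)\le-4\sigma\lambda/\omega$, equation (15) gives
$$\Delta^{(0)}(d,0)=\sum_{i=1}^n\gamma^i\bar\varepsilon^{(i)}(c_i,\cdot)\le-4\sigma\lambda\gamma(1-\gamma^n)\le-\sigma\lambda .$$
It also gives $\Delta^{(0)}(x,0)=-2$ and $\Delta^{(0)}(d,1)=\Delta^{(0)}(x,1)=0$. Hence $\pi(1|d)\ge\frac12$ and $\pi(1|x)\ge\frac12$. It follows that $L(x)\ge-V^\pi(x)\ge\omega/4$. By (2), $L(d)\ge\omega/16$, and the regularized loss at $o$ is at least
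$$\frac{\gamma(1-\gamma)}{1-\gamma^2}L(d)\ge\frac\omega{48}.$$

We next bound $\zeta_1$. Under $\mu$ and at any time, each $c_i$ has probability at most $1/\omega$, and $x$ has probability at most $e^{-\lambda}=\eta\sigma/\omega^2$. Each $\varepsilon^{(j)}$ is nonzero on at most $\min\{m,n\}$ chain states. As $\phi(y)\le|y|$ for $y\le0$,
$$\zeta_1(\varepsilon)\le(8\lambda\min\{m,n\}+2)/\omega .$$
Now $\kappa\le\omega$ and $\kappa\min\{m,n\}\le n+\eta\omega m\le3\omega$, so $\kappa\zeta_1(\varepsilon)\le25\lambda$. Thus $\gamma M\kappa\zeta_1(\varepsilon)\le250\lambda\omega$, which proves the inequality. Moving mass of $\rho$ to $z$ scales both sides equally and makes $\zeta_1(\varepsilon)$ arbitrarily small.

**(c)** Take states $1,\dots,n$, $x=n+1$ and $z$. At $i\le n$, action $1$ leads to $i+1$ and action $0$ leads to $z$. The only nonzero reward is $r(x,1)=-1$, so $Q^*=r$. Let $\rho$ be the point mass at $(1,1)$. Put $\nu(i,a)=2^{-i-1}$ for $2\le i\le n+1$, and divide the remaining mass, at least $\frac12$, equally between the two actions at $z$.

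At every positive temperature, $Q_\sigma(i,1)\le0=Q_\sigma(i,0)$ for $i\le n$, so $\mu(1|i)\le\frac12$. Hence state $i\ge2$ has probability at most $2^{2-i}$ at any time. For $t\ge1$, the density $\rho\boldsymbol P_\mu^t/\nu$ is therefore at most $8$. Its $\nu$-mean is $1$, so its $\|\cdot\|_{\nu,2}$-norm is at most $\sqrt8<3$. The same argument covers the optimal policy that always plays action $0$.

Replay the pattern whose only nonzero entries are $\varepsilon^{(0)}(x,0)=-2/\eta$ and $\varepsilon^{(0)}(i,0)=-2^{-n}$ for $i\le n$. Then
$$\|\varepsilon^{(0)}\|_{\nu,2}\le2^{-n/2}/\eta+2^{-n}\le2^{1-n/2}/\eta .$$
For $\beta=\infty$, we have $h^{(0)}=r+\eta\varepsilon^{(0)}$, which strictly prefers action $1$ at states $1,\dots,n+1$. So does $h_K$ at all large target times $K$. The loss at $(1,1)$ is then $\gamma^n\omega=\gamma^nV_{max}$. ∎

#### C.2 Proof of Theorem 5

The upper bounds follow from (10) and (1).

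*Construction.* Assign a sign $\pm1$ to each action, using both signs. The states are an entry state, the sign words of length $0,\dots,n-1$, and $z$. The entry state leads to the empty word. Each action appends its sign to the current word, except that words of length $n-1$ lead to $z$. We describe a state-action pair at depth $t$ by its signs $(b_0,\dots,b_t)$, where $b_t$ is the sign of the current action.

For an integer $i$, let $\iota(i)$ be the smallest nonnegative multiple of $m$ that is at least $i$. Replay
$$\varepsilon^{(j)}(b_0,\dots,b_t):=\begin{cases}\varepsilon\,b_{\iota(t-j)}&\text{if }\iota(t-j)\le t,\\0&\text{otherwise.}\end{cases}$$

*The limiting policy.* Fix a multiple $i$ of $m$ with $0\le i<n$. For $0\le j<n-i$,
$$\bar\varepsilon^{(j)}(b_0,\dots,b_{i+j})=\varepsilon y_i,\qquad y_i:=\eta\sum_{l\ge0}\alpha^lb_{\iota(i-l)} .$$
The number $y_i$ depends only on $b_0,\dots,b_i$. So backward induction on $j$ in (15) gives, for any choice of $\mu$,
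$$\Delta^{(j)}(b_0,\dots,b_{i+j})=\omega\varepsilon(1-\gamma^{n-i-j})\,y_i .$$
The coefficient of $b_i$ in $y_i$ is $t_0=1$ for $i=0$, and $t_i=1-\alpha^m\ge\frac12$ otherwise. Put $\xi:=\omega\varepsilon/\sigma$ and $w_i:=\xi(1-\gamma^{n-i})t_i$. Then $\pi\propto\mu e^{w_ib_i}$ at every state of depth $i$.

Prescribe $\mu$ at depth $i$ so that the positive actions have total probability $1/(1+e^{w_i})$, and let $\mu$ be uniform at the remaining states. Then $\pi/\mu=e^{w_ib_i}$ at depth $i$, and
$$\mathrm{KL}(\pi\|\mu)=q(w_i),\qquad q(w):=w\tanh(w/2).$$

*The regularized loss.* By (2), the loss at the entry state is at least $\gamma\sigma\sum_i\gamma^iq(w_i)$, where the sum runs over the multiples of $m$ in $[0,n)$. Let $n\to\infty$. Since $q$ is increasing on $[0,\infty)$ and $1/(1-\gamma^m)\ge\omega/m\ge\eta\omega$,
$$W_{reg}\ge\gamma\sigma\max\{q(\xi),\ \eta\omega\,q(\xi/2)\}.$$
Write $U=\gamma\sigma\kappa g$ with $g:=2\xi(1-e^{-2\xi})$. Direct calculation gives
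$$\frac g{q(\xi)}=2(1+e^{-\xi})^2\le8,\qquad\frac g{q(\xi/2)}=4(1+e^{-\xi/2})^2(1+e^{-\xi})\le32 .$$
As $\kappa\le1+\eta\omega$, we conclude that $U\le40W_{reg}$.

*The ordinary loss.* Consider a one-state MDP in which one action has reward $0$ and the others have reward $-\sigma\log|\mathcal A|$. Without errors, $\pi_K\to\mu$. This policy plays a suboptimal action with probability $(|\mathcal A|-1)/(2|\mathcal A|-1)\ge\frac13$. Hence $B(\sigma)\le3W$.

By (1), $U\le40(W+B(\sigma))\le160W$. Since $ye^{-y}\le1/e<\log2$ and $\kappa\le\omega$,
$$2\gamma\kappa\omega\varepsilon-U=\gamma\kappa\sigma\cdot2\xi e^{-2\xi}\le B(\sigma).$$
Therefore $2\gamma\kappa\omega\varepsilon+B(\sigma)\le U+2B(\sigma)\le166W$. ∎
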